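# Local Comparison Edges Need Not Compose: Limits of Amplification under Noisy Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

If a weak judge can compare reasoning steps, can it also compare complete solutions? Sunkaraneni et al. (2026) show that a comparator with a uniform edge $\sigma$ on sound–unsound pairs can be amplified along a trajectory. We ask when such an edge can exist. In our model a judge learns about a hidden world through $q$ noisy probes. The designer chooses the states, the deterministic transitions and the sound actions, provided that sound trajectories end in acceptable answers.

We give an $L$-step task on which one probe yields edge $1/4$ at every step, while every comparator of complete solutions has edge at most $e\sqrt q\,2^{-L}$. With at most $W<2^L$ nonterminal states, the least possible $q/\sigma^2$ on this task is $\Theta(4^L/W^2)$. We also prove a strict depth hierarchy: for every $D$, some family of tasks has edge $1/4$ with $D$ steps, but no fixed $q$ and $\sigma$ suffice with fewer steps. Finally, realizable binary classification to error below $1/4$ admits a uniform edge at bounded depth exactly when the Littlestone dimension is finite. The lower bounds are worst-case over worlds, and they apply to any selector that must amplify every covering proposer.

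## 1 Introduction

A reasoning system can consult its judge after every step, or once at the end. Sunkaraneni et al. (2026) analyze the first design. They assume *coverage*, meaning that a sound next action is proposed with nontrivial probability. They also assume *identifiability*: a critic sometimes rejects unsound actions, and a comparator prefers any sound action to any unsound one with probability at least $1/2+\sigma$. Their amplification bound remains valid with the comparator alone.

Their experiments mostly use the second design, and several use only a comparator. This raises a question:

> *Does a comparison edge at every step give a comparison edge on complete solutions? If not, how many steps are needed?*

For one-sided critics, composition is easy: run the critic on every step of the solution. For comparators there is an obvious difficulty, since two solutions may diverge at a step where both choices are sound. But that only defeats the obvious construction. A designer could declare a smaller set of solutions sound, attach certificates to them, or divide the task differently. A lower bound must rule out all of these.

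Our starting point is the two-world argument in Proposition 1 of Sunkaraneni et al. It shows that worlds which the judge cannot tell apart must have *nested* sound sets. This is a mild constraint on any one pair of worlds. We show that it is a severe constraint on a whole family.

**Contributions.** All results concern judges that use noisy probes, and edges that hold uniformly over worlds and sound–unsound pairs (Section 3).

(i) **Terminal selection can cost exponentially more than stepwise selection.** On an explicit task with $L$ binary steps, the cost $q/\sigma^2$ is constant for stepwise selection and $\Theta(4^L)$ for the best terminal design. We determine the whole tradeoff with the number of states, up to constants (Theorem 1).

(ii) **Every additional step adds power.** For each $D$, there is a family of tasks for which one probe per comparison suffices at depth $D$, while the cost at depth $D-1$ is unbounded (Theorem 2). The shallower system may have arbitrarily many states and actions.

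(iii) **We characterize the classification problems that bounded-depth amplification covers.** In the realizable binary setting, with target error below $1/4$, they are the classes of finite Littlestone dimension (Theorem 3). Thresholds on the integers are excluded.

## 2 Related Work

**Amplification by comparison.** Chen et al. (2024) analyze knockout tournaments under a uniform edge on complete solutions. Sunkaraneni et al. (2026) place the edge at intermediate states. They show that no edge exists when the judge has no information, and that a final verifier need not give an efficient local critic for a particular decomposition. We allow an informed judge, quantify over decompositions, and study the opposite direction, from local to final. Zhang et al. (2026) study selection from partial checks.

**Process and outcome supervision.** Step-level feedback often helps in practice (Lightman et al., 2024). For learning from scalar rewards under coverage conditions, Jia et al. (2025) show that outcome supervision loses only polynomial factors in the horizon. Theorem 1 shows that uniform comparison edges behave differently.

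**Selective sets.** A sound–unsound comparator is a randomized analogue of a P-selector (Selman, 1979). P-selective sets are not closed under intersection (Hemaspaandra and Jiang, 1995). That result concerns a prescribed set, whereas our designer may change both the set and its encoding.

**Replicability and privacy.** The closest techniques come from this area. Sperner-type arguments force many outputs near a single input (Dixon et al., 2023; Chase et al., 2023; Vander Woude et al., 2023), and Lemma 3 is of that kind. It gives no contradiction by itself, because sound sets may be large. Our new step applies it to every priority order on the answers and counts the orders. Rounding by priorities is the idea behind min-wise hashing (Broder, 1997). Placing a threshold in a gap is standard in replicable learning (Impagliazzo et al., 2022).

Our use of Ramsey's theorem follows Alon et al. (2019), and our prefix task resembles the tree problems of Fioravanti et al. (2024). The positive half of Theorem 3 rests on the globally stable learner of Bun et al. (2020).

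## 3 Committee Search with Noisy Evidence

A *task* consists of a set of worlds $\theta$, a set of acceptable answers for each world, and a set of *probes*. Each use of a probe returns an independent sample from a distribution that depends on the probe and the world. A probe may represent a flaky test, a simulation or a labeled example.

**Definition 1 (Committee system).** A system has states, an initial state, action sets, a deterministic transition map, and terminal states labeled by answers. None of these depends on the world.

For each world $\theta$ and nonterminal state $s$, the system also specifies a set $\mathrm{Sound}_\theta(s)$ of actions. A state is *valid in $\theta$* if it can be reached from the initial state by such actions. In every world we require that:

1. every valid nonterminal state has a sound action;
2. every valid terminal state has an acceptable answer;
3. sound paths from the initial state have length at most some finite $D$, independent of $\theta$.

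The least such $D$ is the *depth*. A system of depth one, whose only nonterminal state is the initial state, is a *terminal system*.

This includes the valid-state systems of Sunkaraneni et al. in which validity depends on a hidden world. Their progressing-sound actions play the role of $\mathrm{Sound}_\theta(s)$, coverage gives condition 1, and the rank bounds the depth. Several actions may lead to the same answer, so an action can carry a proof or any other annotation.

**Definition 2 (Edge and cost).** Let $q\ge1$ and $0<\sigma\le1/2$. A *$(q,\sigma)$-system* has a randomized comparator that receives a state and two actions, makes at most $q$ adaptive probes, and returns one of the actions. In every world and at every valid state, if exactly one of the two actions is sound, the comparator returns it with probability at least $1/2+\sigma$. This must hold in either presentation order. The *cost* of the system is $q/\sigma^2$.

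Up to a constant, the cost is the number of probes that majority voting spends on one reliable comparison. We place no limit on computation or on the proposer, which may know the world.

## 4 Identifiability and Nesting

Sunkaraneni et al. use the edge as a sufficient condition. It is also necessary for a guarantee that holds for every covering proposer.

**Proposition 1 (Amplification implies an edge).** *Suppose that a selector at state $s$ receives $k$ independent proposals, makes at most $q$ probes, and returns one of the proposals. Suppose that it returns a sound action with probability at least $1/2+\sigma$, in every world where $s$ is valid and for every proposal distribution with sound mass $1/2$. Then there is a $q$-probe comparator at $s$ with edge $\sigma$.*

Our lower bounds therefore also cover pointwise scores, listwise judges and arbitrary tournament rules.

Call two worlds *confusable* if every event determined by a $q$-probe procedure has probabilities differing by less than $2\sigma$ in the two worlds.

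**Lemma 1 (Nesting).** *In a $(q,\sigma)$-system, if a nonterminal state $s$ is valid in two confusable worlds, then one of the two sound sets at $s$ contains the other.*

This lemma is the only property of comparators that our lower bounds use. Two positive results provide benchmarks.

**Proposition 2 (Critics compose).** *Suppose that a depth-$D$ system has a $q$-probe critic that, at valid states, never rejects a sound action and rejects each unsound action with probability at least $\beta>0$. Then the task has a terminal $(Dq,\beta/2)$-system.*

**Lemma 2 (Frequent answers give an edge).** *Suppose that, in every world, a $q$-probe procedure returns some acceptable answer with probability at least $\eta>0$, and each unacceptable answer with probability at most $\eta/2$. Then the task has a terminal $(q,\eta^2/12)$-system.*

*In particular, a $(1,1/4)$-system of depth $L$ with two actions per state yields a terminal system of cost $O(L^2\,16^L)$.*

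Critics thus compose at linear cost, while this general construction for comparators pays exponentially. We next show that an exponential loss is unavoidable.

## 5 Local-to-Terminal Identifiability

**The tree task $\mathcal T_L$.** An answer is a string $y\in\{\pm1\}^L$. A world assigns a bias $\theta_v\in[-1,1]$ to each prefix $v$ of length less than $L$. Probing $v$ returns a sign with mean $\theta_v$. An answer is acceptable if it never goes against a strong bias:
$$
y_t\,\theta_{y_{<t}}>-\tfrac12\qquad(t=1,\dots,L).
$$

**Theorem 1 (State–evidence tradeoff).** *Let $L\ge1$.*

*(a) $\mathcal T_L$ has a $(1,1/4)$-system of depth $L$ with two actions per state.*

*(b) Every $(q,\sigma)$-system for $\mathcal T_L$ with at most $W$ nonterminal states satisfies*
$$
\sigma\le e\,W\sqrt q\;2^{-L},
$$
*whatever its depth, actions and sound sets.*

*(c) For each $1\le W<2^L$, there is a system with at most $W$ nonterminal states, edge $1/4$, and $q=O(4^L/W^2)$.*

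*Hence the optimal cost in this range is $\Theta(4^L/W^2)$. For terminal systems it is $\Theta(4^L)$.*

In part (a), a uniformly random proposer has coverage at least $1/2$, so the comparator-only committee protocol applies with constant parameters. By part (b), every system of polynomial cost needs exponentially many states.

To prove the lower bound, we divide a cube of worlds into cells whose corners are confusable, with $N\approx\sqrt q/\sigma$ cells per axis. Let $K=2^L$. A fixed-point argument shows that each of the $K!$ orders on the answers is realized in some cell. By nesting, one cell realizes at most $W^{K-1}$ orders. There are $N^{K-1}$ cells, so
$$
K!\le (NW)^{K-1}.
$$

**Oracle-gap recovery.** Sunkaraneni et al. measure a selector by
$$
\mathrm{Rec}=\frac{p_{\rm system}-p_1}{p_{\rm oracle}-p_1},
$$
where $p_1$ is pass@1 and $p_{\rm oracle}$ is oracle best-of-$k$.

**Corollary 1 (Ceiling on guaranteed recovery).** *In each world of $\mathcal T_L$, let the final verifier accept any nonempty set of acceptable answers. Suppose that a selector chooses among $k\ge2$ independent complete proposals using at most $q\ge1$ probes. If it has $\mathrm{Rec}\ge\rho$ for every world and every proposer with $p_1=1/2$, then*
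$$
\rho\le4e\sqrt q\,2^{-L}.
$$

Neither a larger pool nor a different choice of accepted answers removes this ceiling.

## 6 Depth and Learnability Ceilings

Theorem 1 leaves open the possibility that a few steps with very many states always suffice. We now rule this out for bounded cost.

**The prefix task $\mathcal P_{D,n}$.** Write $[n]=\{1,\dots,n\}$. A world consists of strings $z_1,\dots,z_D\in[n]^n$ and distributions $\mu_1,\dots,\mu_D$ on $[n]$. Probe $i$ reveals a prefix of $z_i$ whose length is drawn from $\mu_i$. Let
$$
m_i=\max\{m:\mu_i(\{m,\dots,n\})\ge1/2\}
$$
be the median length. An answer $(y_1,\dots,y_D)\in([n]^n)^D$ is acceptable if each $y_i$ agrees with $z_i$ in its first $m_i$ symbols.

**Theorem 2 (Strict depth hierarchy).** *Fix $D\ge2$. For every $n$, the task $\mathcal P_{D,n}$ has a $(1,1/4)$-system of depth $D$. For every $q$ and $\sigma$, and all $n$ sufficiently large in terms of $D,q,\sigma$, it has no $(q,\sigma)$-system of smaller depth.*

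The $D$ parts of this task do not depend on one another, yet one step can settle only one of them. In the proof, we shorten the visible prefixes of one string while lengthening those of the others. Nesting forces a single action to remain sound throughout.

The same constraint limits what is possible at any bounded depth. Let $X$ be countable and $\mathcal H\subseteq\{\pm1\}^X$ nonempty. In the *learning task* for $(\mathcal H,\varepsilon)$, a world is a distribution on examples labeled by a member of $\mathcal H$, and a probe draws one example. Every classifier with error at most $\varepsilon$ is acceptable.

**Theorem 3 (Which classes can be amplified).** *For $0<\varepsilon<1/4$, the following are equivalent:*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *The learning task has a terminal $(q,\sigma)$-system for some $q$ and $\sigma$.*
3. *The learning task has a $(q,\sigma)$-system of finite depth for some $q$ and $\sigma$.*

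Thresholds on the integers have VC dimension one, but infinite Littlestone dimension. They are easy to learn, yet no decomposition of bounded depth gives them a uniform comparison edge.

## 7 Discussion and Limitations

The comparator-only guarantee of Sunkaraneni et al. cannot in general be transferred from stepwise to terminal selection at polynomial cost. Their implication from local verification to comparison also has no efficient converse. By Proposition 2 and Theorem 1, any depth-$D$ system for $\mathcal T_L$ with a one-sided $q$-probe critic has $\beta\le2e\sqrt{Dq}\,2^{-L}$.

Our bounds concern worst-case guarantees in which the proposer covers the same set that the selector must return. Both the committee analysis and oracle-gap recovery have this form. The bounds say nothing about average edges, and the tree and prefix tasks are easy to solve by direct probing.

A margin between the two sets can remove the barrier. Suppose that a pool of $k$ answers to $\mathcal T_L$ contains one that follows the sign of every bias on its path, and that any acceptable answer may be returned. Then it suffices to estimate the at most $kL$ relevant biases to within $1/5$.

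Theorem 2 uses Ramsey's theorem, so its $n$ is enormous. We do not know whether depth-two systems for $\mathcal T_L$ with unrestricted state spaces have exponential cost.

## A Proofs

### A.1 Identifiability and Nesting

#### A.1.1 Proof of Proposition 1

Given actions $a$ and $b$, draw $k$ proposals uniformly from $\{a,b\}$ and run the selector. If exactly one action is sound, this distribution has sound mass $1/2$. The selector therefore returns the sound action with probability at least $1/2+\sigma$. ∎

#### A.1.2 Proof of Lemma 1

Suppose that $a$ is sound only in $\theta$ and $b$ is sound only in $\theta'$. On input $(s,a,b)$, the comparator returns $a$ with probability at least $1/2+\sigma$ in $\theta$, and at most $1/2-\sigma$ in $\theta'$. The worlds are then not confusable. ∎

#### A.1.3 Proof of Proposition 2

Take as actions the paths of length at most $D$ from the initial state to a terminal state. Call a path sound if all its steps are sound. To test a path, run the critic on each step and reject if any call rejects.

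A sound path is never rejected. The first unsound step of any other path occurs at a valid state, so that path is rejected with probability at least $\beta$.

To compare two paths, test one of them chosen uniformly. Return the other path if the test rejects, and the tested path otherwise. This uses at most $Dq$ probes. On a sound–unsound pair it succeeds with probability at least $1/2+\beta/2$. ∎

#### A.1.4 Proof of Lemma 2

Let $p_\theta(y)$ be the probability that the procedure returns $y$. At most $2/\eta$ of these values exceed $\eta/2$, so they cut $(\eta/2,\eta)$ into at most $3/\eta$ intervals. Some interval $(\tau,\tau+\eta^2/6)\subseteq(\eta/2,\eta)$ therefore contains none of them.

Declare $y$ sound in $\theta$ if $p_\theta(y)>\tau$. This set is nonempty and contains only acceptable answers. To compare $a$ and $b$, run the procedure. Return its output if that is one of the candidates, and toss a fair coin otherwise. If only $a$ is sound, it is returned with probability
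$$
\tfrac12+\tfrac12\bigl(p_\theta(a)-p_\theta(b)\bigr)\ge\tfrac12+\eta^2/12 .
$$

For the last claim, follow the given system for at most $L$ steps, taking a majority of $O(L)$ votes at each step. By Hoeffding's inequality, we can ensure that the run ends at a valid terminal state except with probability $2^{-L-2}$. At most $2^L$ terminal states can be reached. The first claim thus applies with $q=O(L^2)$ and $\eta=2^{-L-1}$. ∎

### A.2 Local-to-Terminal Identifiability

Write $K=2^L$, so a world of $\mathcal T_L$ has $K-1$ coordinates. We use the Poincaré–Miranda theorem (see Kulpa, 1997): a continuous map $g:[a,b]^d\to\mathbb R^d$ has a zero if, for each $i$, $g_i\le0$ on the face $x_i=a$ and $g_i\ge0$ on the face $x_i=b$.

**Lemma 3 (A fully labeled cell).** *Divide $[-1/2,1/2]^{K-1}$ into $N^{K-1}$ cubical cells of side $1/N$. Label each grid point with an answer that is acceptable in that world. Then all $K$ answers appear among the corners of some cell.*

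*Proof.* Map each grid point to the point mass on its label, and interpolate multilinearly within each cell. This gives a continuous map $F$ from the cube to distributions on answers.

For each prefix $v$ of length less than $L$, let $g_v(\theta)$ be the $F(\theta)$-mass of answers extending $(v,+1)$ minus the mass of answers extending $(v,-1)$. On the face $\theta_v=-1/2$, no acceptable answer extends $(v,+1)$. Interpolation on this face uses only grid points of the face, so $g_v\le0$ there. Likewise, $g_v\ge0$ on the face $\theta_v=1/2$.

Hence all $g_v$ vanish at some point $\theta$. Every prefix then splits its mass equally, so $F(\theta)$ is uniform. Every answer must therefore label a corner of a cell containing $\theta$. ∎

#### A.2.1 Proof of Theorem 1

**Part (a).** The states are prefixes, and an action appends a sign $c$. Declare $c$ sound at $v$ if $c\,\theta_v>-1/2$. At least one sign is sound, and sound paths end in acceptable answers. The comparator probes $v$ once and returns the observed sign. If $c$ is unsound, the probe returns $-c$ with probability at least $3/4$.

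**Part (b).** Let $N=\lceil\sqrt q/(2\sigma)\rceil$. Since $\sqrt q/(2\sigma)\ge1$, we have $N\le\sqrt q/\sigma$. Use the grid of Lemma 3.

*The corners of a cell are confusable.* At two corners of a cell, a given probe returns $+1$ with probabilities $p,p'\in[1/4,3/4]$, where $|p-p'|\le1/(2N)$. The KL divergence between its two distributions is at most
$$
\frac{(p-p')^2}{p'(1-p')}\le\frac4{3N^2}.
$$
By the chain rule and Pinsker's inequality, the transcripts of $q$ adaptive probes have total variation distance at most $\sqrt{2q/3}\,/N<2\sigma$.

*Each cell and state give an order on the answers.* For a nonterminal state $s$ that is valid in $\theta$, let $V_s(\theta)$ be the set of answers at terminal states reached from $s$ by one sound action. Put $V_s(\theta)=\varnothing$ if $s$ is invalid, and let $V(\theta)=\bigcup_sV_s(\theta)$.

The initial state is nonterminal, because no answer is acceptable in every world. By Definition 1, $V(\theta)$ is therefore nonempty and contains only acceptable answers.

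Fix a cell $C$ and a nonterminal state $s$. By Lemma 1, the sets $V_s(\theta)$ at the corners of $C$ form a chain. Fix a linear order $\prec_{C,s}$ on the answers in which each of these sets is an initial segment.

*Every permutation can be encoded by a cell and a list of states.* Let $\pi=(\pi_1,\dots,\pi_K)$ be any permutation of the answers. Label each grid point $\theta$ by the member of $V(\theta)$ that comes last in $\pi$. Let $C$ be a cell given by Lemma 3.

For each $j$, some corner $\theta$ of $C$ has label $\pi_j$. There is then a state $s_j$ with
$$
\pi_j\in V_{s_j}(\theta)\subseteq\{\pi_1,\dots,\pi_j\}.
$$
Since $V_{s_j}(\theta)$ is an initial segment, $\pi_j$ is the $\prec_{C,s_j}$-first answer outside $\{\pi_1,\dots,\pi_{j-1}\}$.

The orders $\prec_{C,s}$ do not depend on $\pi$. Thus the tuple $(C,s_1,\dots,s_{K-1})$ determines $\pi$, and
$$
K!\le N^{K-1}W^{K-1}.
$$
Finally, $K!\ge e(K/e)^K\ge(K/e)^{K-1}$. Hence $K/e\le NW\le W\sqrt q/\sigma$, as required.

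**Part (c).** We first construct a terminal system for $\mathcal T_h$ with edge $1/4$ and $O(4^h)$ probes.

Say that a prefix of length $h-1-j$ has *height* $j$, and put $\gamma_j=2^{-h-3}(3/2)^j$. Given a world, form the interval $[\,|\theta_v|-\gamma_j,\ |\theta_v|+\gamma_j\,]$ for each prefix $v$, where $j$ is its height. These intervals have total length
$$
\sum_{j=0}^{h-1}2^{h-1-j}\cdot2\gamma_j=\frac18\sum_{j=0}^{h-1}(3/4)^j<\frac12 .
$$
Choose $\tau\in(0,1/2)$ outside all of them. Both $\theta_v$ and $-\theta_v$ are then more than $\gamma_j$ away from $\tau$.

Declare $y$ sound if its score $\max_t(-y_t\theta_{y_{<t}})$ is less than $\tau$. Sound answers are acceptable because $\tau<1/2$. An answer that follows the sign of each bias is sound because $\tau>0$.

The comparator estimates the biases along the two candidate paths, using $n_j=\lceil2\gamma_j^{-2}\ln 2^{j+5}\rceil$ probes for a prefix of height $j$. It returns the candidate with the smaller estimated score, so it does not need to know $\tau$.

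By Hoeffding's inequality, an estimate at height $j$ errs by more than $\gamma_j$ with probability at most $2^{-j-4}$. All estimates are therefore accurate except with probability $2\sum_j2^{-j-4}\le1/4$. When they are accurate, a sound candidate has estimated score below $\tau$ and an unsound candidate has estimated score above $\tau$. The edge is thus $1/4$. The number of probes is at most
$$
2\sum_{j<h}n_j\le2h+256\cdot4^h\sum_{j\ge0}(j+5)(4/9)^j=O(4^h).
$$

Given $W$, let $i$ be the largest integer with $2^{i+1}-1\le W$. Then $0\le i<L$ and $2^i>W/4$. Use part (a) for the first $i$ steps, and the terminal construction on the remaining subtree. There are $2^{i+1}-1$ nonterminal states, and $q=O(4^{L-i})=O(4^L/W^2)$. ∎

#### A.2.2 Proof of Corollary 1

We may assume $\rho>0$. The accepted sets are the sound sets of a terminal system. When $p_1=1/2$, the oracle gap is $1/2-2^{-k}\ge1/4$, so the selector succeeds with probability at least $1/2+\rho/4$. Proposition 1 gives edge $\rho/4$. Apply Theorem 1(b) with $W=1$. ∎

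### A.3 Depth and Learnability Ceilings

We use the product Ramsey theorem (Graham et al., 1990). For all positive integers $a,b,c,k$ with $k\ge b$, there is an $M$ with the following property. If $|X_1|,\dots,|X_a|\ge M$, then every $c$-coloring of $\prod_i\binom{X_i}{b}$ is constant on some $\prod_i\binom{Y_i}{b}$ with $Y_i\subseteq X_i$ and $|Y_i|=k$.

In both lower bounds, fix an integer $w\ge2$ with $w>q/(2\sigma)$. If each probe's distributions in two worlds are within total variation $1/w$, a coupling shows that the worlds are confusable.

#### A.3.1 Proof of Theorem 2

**Upper bound.** Step $i$ chooses $y_i$, and the choice is sound if it agrees with $z_i$ in the first $m_i$ symbols. The comparator uses probe $i$ once. It prefers the candidate that has the longer common prefix with the revealed string, and breaks ties by a fair coin.

A sound candidate never has a shorter common prefix than an unsound one. It has a longer one whenever at least $m_i$ symbols are revealed, which happens with probability at least $1/2$. The edge is therefore $1/4$.

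**Lower bound.** We first define the families of worlds used in the argument.

- A *window* is a $w$-set $I\subseteq[n]$ together with a string $u$ of length $\max I$. It specifies one coordinate of a world: the length distribution is uniform on $I$, and the hidden string is $u$ padded with ones.
- A *frame of size $k$* is a $k$-set $\Lambda\subseteq[n]$ of allowed lengths, together with symbol sets $B_1,\dots,B_n\subseteq[n]$. We require $|B_p|=k$ for $p\in\Lambda$ and $|B_p|=1$ otherwise. A string *fits* if its $p$-th symbol lies in $B_p$ at each of its positions $p$. The windows of the frame are those with $I\subseteq\Lambda$ and a fitting string.
- A *$j$-box of size $k$* is a set of worlds in which $j$ free coordinates range independently over the windows of frames of size $k$. The other coordinates are fixed windows.

**Lemma 4 (One step fixes one coordinate).** *For $j\ge2$ and $k\ge w$, there is $k'=k'(j,k,w)\ge k$ with the following property. If a nonterminal state $s$ of a $(q,\sigma)$-system is valid throughout a $j$-box of size $k'$, then a single action is sound at $s$ throughout some $(j-1)$-box of size $k$ inside it.*

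*Proof.* Number the free coordinates $1,\dots,j$.

*A coloring.* Take fitting strings $\mathbf z=(z_1,\dots,z_j)$ of length $n$, and $(w+1)$-sets $\mathbf J=(J_1,\dots,J_j)$ of allowed lengths. In coordinate $i$, these define a *lower* window with lengths $J_i\setminus\{\max J_i\}$ and an *upper* window with lengths $J_i\setminus\{\min J_i\}$. Each window uses the appropriate prefix of $z_i$. Their probe distributions share $w-1$ of their $w$ equally likely outcomes.

Let $\theta^i$ be the world with the upper window in coordinate $i$ and the lower window in every other free coordinate. The worlds $\theta^1,\dots,\theta^j$ are pairwise confusable. By Lemma 1, their sound sets at $s$ form a chain. Let $\chi(\mathbf z,\mathbf J)$ be an index $i$ for which $\mathrm{Sound}_{\theta^i}(s)$ is the smallest set in this chain.

*Making the color constant.* Put $k_1=\max\{wj,\ w+k+1\}$. Let $k_2\ge k_1$ be the product Ramsey bound for $j$ factors, $(w+1)$-sets, $j$ colors and target size $k_1$. Keep only $k_2$ allowed lengths in each frame. Whenever a length is discarded, fix one allowed symbol at that position.

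Now $\mathbf z$ ranges over a product of $jk_2$ sets of size $k'$. Color $\mathbf z$ by the function $\chi(\mathbf z,\cdot)$. The number of such functions does not depend on $k'$. For $k'$ large enough, the product Ramsey theorem with $b=1$ shrinks these symbol sets to size $k_1$ so that $\chi$ no longer depends on $\mathbf z$.

By the choice of $k_2$, we can then shrink each length set to size $k_1$ so that $\chi$ is constant. We obtain a $j$-box of size $k_1$. After renumbering the coordinates, assume that $\chi\equiv j$.

*A move that preserves soundness.* Take a world in this box in which coordinate $j$ has an allowed length below its window, and each other free coordinate has an allowed length above its window. For any $l<j$, make the following two changes together.

- In coordinate $j$, replace the largest length by the next allowed length below the window, and truncate the string.
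- In coordinate $l$, replace the smallest length by any allowed length above the window, and extend the string in any fitting way.

Let $J_j$ and $J_l$ be the unions of the old and new length sets. Form each remaining $J_i$ by adding an allowed length above the current window. In each free coordinate, extend the longer of the old and new strings to a fitting $z_i$.

For this $(\mathbf z,\mathbf J)$, the old world is $\theta^j$ and the new world is $\theta^l$. Since $\chi\equiv j$, every action that was sound before the move is sound after it.

*Reaching a whole box.* Start from a world $\theta^0$ in which coordinate $j$ uses its $w$ largest allowed lengths and every other free coordinate uses its $w$ smallest. For each $l<j$, form a frame of size $k$ from the next $k$ allowed lengths. Shrink its symbol sets so that every one of its windows extends the string used in $\theta^0$.

Any window of this new frame can be reached in $w$ moves, by appending its lengths in increasing order. Doing this for each $l<j$ takes $w(j-1)$ moves. Coordinate $j$ has room for all of them because $k_1\ge wj$. The other coordinates always keep an unused length above their windows because $k_1\ge w+k+1$.

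The final window in coordinate $j$ is the same for all choices of target windows. The final worlds therefore form a $(j-1)$-box of size $k$. Any action in the nonempty set $\mathrm{Sound}_{\theta^0}(s)$ is sound throughout it. ∎

To finish the proof, note that no terminal state is valid throughout a box of size at least $w$ that has a free coordinate. Such a box contains two worlds that use the same lengths $I$ in that coordinate but different symbols at position $\min I$. The median length is at least $\min I$, so no answer is acceptable in both.

Set $\kappa_1=w$ and $\kappa_j=k'(j,\kappa_{j-1},w)$, and let $n\ge\kappa_D$. The initial state is valid throughout a $D$-box of size $\kappa_D$. Apply Lemma 4 a total of $D-1$ times, each time following the action that it provides. Every state encountered is nonterminal by the preceding paragraph.

We obtain a path of $D-1$ actions that is sound throughout a $1$-box of size $w$. Its last state is valid and nonterminal, so in each world of that box the path has a sound extension. The depth is at least $D$. ∎

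#### A.3.2 Proof of Theorem 3

Clearly (2) implies (3).

**(1) implies (2).** Bun et al. (2020) prove the following for every class of finite Littlestone dimension and every $\alpha>0$. There are $\eta_0>0$ and a randomized learner with a fixed sample size such that, on every realizable distribution, the learner returns some particular classifier of error at most $\alpha$ with probability at least $\eta_0$. (Dimension zero is trivial.)

Take $\alpha=\varepsilon/2$. Test the learner's output on fresh examples, and discard it if its empirical error exceeds $3\varepsilon/4$. Use enough examples that a classifier of error at most $\varepsilon/2$ is discarded with probability at most $\eta_0/4$, and a classifier of error above $\varepsilon$ is kept with probability at most $\eta_0/4$.

Some acceptable classifier is now returned with probability at least $\eta_0/2$. Each unacceptable classifier is returned with probability at most $\eta_0/4$. Apply Lemma 2 with $\eta=\eta_0/2$.

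**(3) implies (1).** Suppose that the Littlestone dimension is infinite and that a $(q,\sigma)$-system exists. We use a theorem of Shelah and Hodges, stated and proved in Alon et al. (2019). For every $n$, there are $x_1,\dots,x_n\in X$ and $h_1,\dots,h_n\in\mathcal H$ such that $h_i(x_p)=+1$ exactly when $i\le p$.

For a $2w$-set $I\subseteq[n]$, let $\theta_I$ be uniform on $\{x_p:p\in I\}$, with the lower $w$ indices labeled $-1$ and the upper $w$ labeled $+1$. This distribution is realizable. Say that a state is *valid on $\Lambda$* if it is valid in $\theta_I$ for every $2w$-set $I\subseteq\Lambda$.

No terminal state is valid on a set of $3w$ indices. The worlds given by the first $2w$ and the last $2w$ indices assign opposite labels to the middle $w$ points. The two errors of any classifier therefore sum to at least $1/2>2\varepsilon$.

Next, fix $k\ge3w$, and let $s$ be valid on a set $\Lambda$ that is large enough in terms of $k$ and $w$. We claim that some action is sound at $s$ in every $\theta_I$ with $I\subseteq\Lambda'$, for some $k$-set $\Lambda'\subseteq\Lambda$.

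For a $(2w+1)$-set $J\subseteq\Lambda$, let $J^-$ omit its largest element and $J^+$ its smallest. The worlds $\theta_{J^-}$ and $\theta_{J^+}$ share $2w-2$ of their $2w$ labeled examples, so they are confusable. Color $J$ according to whether
$$
\mathrm{Sound}_{\theta_{J^-}}(s)\subseteq\mathrm{Sound}_{\theta_{J^+}}(s).
$$
Ramsey's theorem gives a homogeneous set of size $k+2w$.

If the inclusion holds on this set, start from its lowest $2w$ elements. We can reach any $2w$-subset of the other $k$ elements by repeatedly dropping the smallest index and appending a new largest one. The sound set only grows along the way, so any initially sound action proves the claim. If the inclusion fails, Lemma 1 gives the reverse inclusion, and we argue symmetrically from the highest $2w$ elements.

Given any $D$, choose $n$ large enough to apply the claim $D$ times, starting at the initial state and ending with $3w$ indices. This produces a sound path of length $D$ in some world. Since $D$ is arbitrary, the system cannot have finite depth, a contradiction. ∎
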